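# A Square-Root Law for Sensitivity to Exclusion Violations with Many Independent Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural sensitivity analysis asks what proportion of units can violate an assumption before a causal conclusion is lost. With one binary instrument, the answer for the exclusion restriction is the intention-to-treat effect, so weak instruments give fragile conclusions. This paper determines how much is gained by combining instruments. Treatment and outcome are binary, and $J$ independent binary instruments satisfy exogeneity and monotonicity. Each may violate exclusion for a proportion $\theta$ of units. For every $J$, the local average treatment effect then lies within $\sqrt\theta/Q$ of the instrumental variable estimand, where $Q$ is the covariance between treatment and the standardized instrument score. A construction gives a matching converse. At every observed distribution satisfying a relevance condition and a noise condition, the set of possible biases is the intersection of a box and an ellipsoid, up to a factor depending only on noise and overlap. For balanced, equally weighted instruments, the best constant in front of $\sqrt\theta$ tends to $\sqrt{2/\pi}$. In a probit design, the robustness value for exclusion stays bounded away from zero as $J$ grows, while the one for monotonicity has order $J^{-1/2}$.

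## 1 Introduction

Many instrumental variable studies rely on a large number of weak instruments. A genetic study may combine thousands of variants, each of which changes the treatment of very few people. It is hard to believe that any one variant satisfies the exclusion restriction for everybody. It may be easier to believe that each satisfies it for most people.

Duarte (2026) provides a language for such beliefs. Each assumption may fail for a bounded proportion of units. The *robustness value* is the smallest proportion at which the sign of the effect is no longer identified. For one binary instrument, that paper derives sharp bounds on the local average treatment effect (LATE). In its voter turnout application, the robustness values for exclusion and for monotonicity are both 1.06%.

The framework also permits a separate proportion for each of $J$ exclusion restrictions. The resulting program has a number of strata that is doubly exponential in $J$, and two shortcuts give discouraging answers. Analyzing each instrument separately gives a robustness value equal to its intention-to-treat (ITT) effect, which is at most $J^{-1/2}$ for balanced instruments with equal ITT effects. Pooling all violations into one event gives no restriction once $\theta\ge 1/J$, since every unit may then violate something.

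This paper shows that the joint analysis can do much better, and finds the limit of the improvement. Throughout, treatment and outcome are binary, and the instruments are binary and exogenous. Unless stated otherwise, they are also independent and satisfy monotonicity. There are three contributions.

First, Section 4.1 bounds the bias by $\sqrt\theta/Q$ for every $J$. The robustness value is therefore at least the variance of the outcome explained linearly by the instrument score. This variance need not vanish as the individual instruments become weak.

Second, Section 4.2 proves the converse, which is the main result. Under a relevance condition and a noise condition, it determines the identified set up to a factor depending only on noise and overlap. It covers any number of instruments, any strengths and any vector of proportions. The populations it constructs reproduce the entire observed distribution, so no other use of the data can improve the order of the bounds.

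Third, Section 5 finds the optimal constant for many balanced, equally weighted instruments. In a probit design, it obtains the sharp lower sensitivity curve in the limit of many instruments and then vanishing outcome noise. In that design the robustness values for exclusion and monotonicity differ by a factor of order $\sqrt J$.

## 2 Related Literature

The closest work is Duarte (2026), from which I take the sensitivity model, the definition of an exclusion violation and the instrument-averaged LATE. Earlier analyses indexed by a proportion of violators include Richardson and Robins (2010) for defiers and Bonvini and Kennedy (2022) for confounding. Monotonicity with several instruments is studied by Mogstad, Torgovitsky and Walters (2021) and Goff (2024). To my knowledge, the order of the sharp bounds under $J$ separate exclusion proportions was not previously known.

A second literature treats many invalid instruments, mostly under constant effects. It assumes that most instruments are valid (Kang et al., 2016), that direct effects are uncorrelated with first-stage effects (Kolesár et al., 2015), or that direct effects lie in a specified set (Small, 2007; Conley, Hansen and Rossi, 2012; Watson et al., 2024; Penn et al., 2025). Here effects are heterogeneous, every instrument may be invalid, and all direct effects may point the same way. An ellipsoidal restriction on the biases is derived from the proportions. Part (ii) of Theorem 1 uses the residualization argument familiar from omitted variable bias (Cinelli and Hazlett, 2020).

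The outer bound borrows an idea from the analysis of Boolean functions. A randomized procedure that reads each input with small probability has small low-degree Fourier weight (Schramm and Steif, 2010; see also O'Donnell and Servedio, 2007, and Galicza and Pete, 2020). When treatment affects nobody, the ellipsoid in Theorem 1 is essentially the first-degree case of that result. The extension to heterogeneous effects and the converse constructions are the additions made here.

## 3 Preliminaries

### 3.1 Notation

Let $Z\in\{0,1\}^J$ have independent coordinates, with $p_j=P(Z_j=1)\in(0,1)$ and $v_j=p_j(1-p_j)$. A *stratum* specifies binary potential treatments $A(z)$ and potential outcomes $Y(z,a)$. A *population* is a distribution over strata. Exogeneity means that the stratum is independent of $Z$. Monotonicity means that $A(z)$ is nondecreasing in each coordinate. One observes $Z$, $A=A(Z)$ and $Y=Y(Z,A)$.

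Write $z^{j0}$ and $z^{j1}$ for $z$ with coordinate $j$ set to 0 and 1, and put $D_jf(z)=f(z^{j1})-f(z^{j0})$. The violation set of a stratum is
$$S=\{j: D_jY(z,a)\neq0\text{ for some }z,a\}.$$
For $\Theta\in[0,1]^J$, the model $\mathcal M(\Theta)$ contains the exogenous, monotone populations with $P(j\in S)\le\theta_j$ for every $j$. The violation events may depend on one another and on the rest of the stratum in any way. I write $\mathcal M(\theta)$ when all $\theta_j=\theta$.

Let $e(z)=P(A=1\mid Z=z)$ and $\mu(z)=P(Y=1\mid Z=z)$. The complier share and the ITT effect of instrument $j$ are
$$q_j=\mathbb E\,D_je(Z),\qquad \delta_j=\mathbb E\,D_j\mu(Z).$$
With $\tau(z)=Y(z,1)-Y(z,0)$ and weights $w_j\ge0$, the estimand is
$$\mathrm{LATE}=\frac{\sum_jw_jN_j}{\sum_jw_jP(D_jA(Z)=1)},\qquad N_j=\mathbb E\big[\tau(Z)\mathbf 1\{D_jA(Z)=1\}\big].$$
For $J=1$, this is the estimand in Duarte's Theorem 3.

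Normalize the weights so that $\sum_jw_j^2/v_j=1$. Put $\xi_j=(Z_j-p_j)/v_j$ and define the score $X=\sum_jw_j\xi_j$, which has mean zero and variance one. Every function $f$ satisfies
$$\mathbb E[f(Z)\xi_j]=\mathbb E\,D_jf(Z).\tag{1}$$
Hence
$$Q:=\operatorname{Cov}(A,X)=\sum_jw_jq_j,\qquad \Delta:=\operatorname{Cov}(Y,X)=\sum_jw_j\delta_j.$$
Assume $Q>0$ and let $\beta=\Delta/Q$. Weights $w_j\propto v_jq_j$ make $\beta$ the two-stage least squares estimand. Under monotonicity, the *bias vector* $b=\delta-N$ satisfies
$$Q(\beta-\mathrm{LATE})=\sum_jw_jb_j.\tag{2}$$

A population is *compatible* if it reproduces the distribution of $(Z,A,Y)$. Let $\mathcal B(\Theta)$ be the set of bias vectors of compatible populations in $\mathcal M(\Theta)$. It is compact and convex, since it is a linear image of a polytope. The robustness value $\theta^\star$ is the smallest $\theta$ at which a compatible population in $\mathcal M(\theta)$ has $\beta\cdot\mathrm{LATE}\le0$, or one if there is none.

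In the constructions, a unit is *helped* if $Y(z,a)=a$ and *hurt* if $Y(z,a)=1-a$. A group has *propensity* $f$ if $A(z)=\mathbf 1\{U\le f(z)\}$, with $U$ uniform on $[0,1]$.

### 3.2 One instrument

Let $J=1$ and $\delta_1>0$, and suppose the data are compatible with $\mathcal M(0)$. Then $\theta^\star=\delta_1$. Indeed, $|b_1|\le\theta$ by Theorem 1 below, so $\theta^\star\ge\delta_1$. Conversely, a compatible population in $\mathcal M(0)$ has helped compliers of mass at least $\delta_1$. Giving a mass $\delta_1$ of them the response $Y(z,a)=z$ preserves the data and makes the LATE zero.

## 4 Theory for Simultaneous Exclusion Violations

### 4.1 Outer bounds

The first theorem holds for every observed distribution. Its proof is in Appendix A. I use the convention $0/0=0$.

**Theorem 1 (Outer bounds).** *Every population in $\mathcal M(\Theta)$ has the following properties.*

*(i) The bias vector satisfies*
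$$|b_j|\le\theta_j\ \text{ for all }j,\qquad \sum_j\frac{v_jb_j^2}{\theta_j}\le1.$$
*Consequently, with $\bar\theta=\sum_jw_j^2\theta_j/v_j$,*
$$|\mathrm{LATE}-\beta|\le\sqrt{\bar\theta}\,/\,Q.\tag{3}$$

*(ii) Let $t=\sum_jw_j^2P(j\in S)/v_j\le\bar\theta$ and $\Gamma_\pm=\operatorname{Cov}(A\pm Y,X)$. Then*
$$\pm Q(\beta-\mathrm{LATE})\le t\,\Gamma_\pm+\sqrt{t(1-t)\{\operatorname{Var}(A\pm Y)-\Gamma_\pm^2\}}.$$

The box in (i) is available from separate analyses of the instruments. The ellipsoid is the gain from combining them. It arises because a bounded outcome cannot be strongly correlated with many independent inputs at once.

By (3),
$$\theta^\star\ge\Delta^2=\operatorname{Var}(Y)\,R^2_{Y\sim X},\tag{4}$$
where $R^2_{Y\sim X}$ is the squared correlation of the outcome with the score.

Part (i) also tolerates local dependence among instruments.

**Proposition 1 (Dependent instruments).** *Drop independence of the coordinates of $Z$, and assume instead that $Z$ has full support. Suppose $p_j(Z_{-j})=P(Z_j=1\mid Z_{-j})$ depends only on the neighbors of $j$ in a graph with chromatic number $\chi$. Redefine $1/v_j=\mathbb E[1/\{p_j(Z_{-j})(1-p_j(Z_{-j}))\}]$. Then $|b_j|\le\theta_j$ and $\sum_jv_jb_j^2/\theta_j\le\chi$.*

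For instruments forming a Markov chain, one can take $\chi=2$.

### 4.2 A matching construction

The outer bounds use only a few moments, whereas the data contain $2^J$ conditional distributions. One might hope to sharpen the bounds by using interactions, or settings of $Z$ at which almost everyone is treated. Under the following conditions, such information improves them by at most a constant factor.

**Definition 1 (Regular data).** The observed distribution is *$\eta$-regular*, for $\eta\in(0,1]$, if:

- **(R1)** $0<e(z)<1$ and $D_j\operatorname{logit}e(z)\ge q_j$ for all $j$ and $z$.
- **(R2)** The law of $(A,Y)$ given $Z$ equals $(1-\eta)P_0+\eta P_{\mathrm{coin}}$. Here $P_0$ is generated by a population in $\mathcal M(0)$. Under $P_{\mathrm{coin}}$, treatment has probability $e(z)$ and $Y$ is an independent fair coin.

Condition (R1) says that each instrument remains relevant, on the log-odds scale, at every setting of the others. It holds for all additive logit and probit first stages with nonnegative coefficients $\gamma_j$. For the logit, $q_j\le\gamma_j/4$. For the probit, $q_j\le\gamma_j\phi(0)$, while $\operatorname{logit}\Phi$ has slope at least $2\phi(0)$ because $\Phi(-|x|)\le\frac12e^{-x^2/2}$.

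Condition (R2) holds, for example, if the outcomes of a valid instrumental variable population are flipped independently with probability $\eta/2$.

Overlap is measured by
$$\kappa=\min_j\mathbb E\big[e(Z^{j0})\{1-e(Z^{j1})\}\big].$$
For regular data, $0<\kappa\le1/4$ and $\kappa\ge\mathbb E[e(Z)(1-e(Z))]-\max_jq_j$. Thus $\kappa$ measures average overlap, and $e$ may approach 0 and 1.

**Theorem 2 (The identified set up to a constant factor).** *Suppose the data are $\eta$-regular, and let $c=\eta\kappa^{3/2}/12$. For every $J$ and $\Theta$,*
$$c\,\mathcal K(\Theta)\subseteq\mathcal B(\Theta)\subseteq\mathcal K(\Theta),$$
*where*
$$\mathcal K(\Theta)=\Big\{b:\ |b_j|\le\min(\theta_j,2q_j)\text{ for all }j,\quad\sum_jv_jb_j^2/\theta_j\le1\Big\}.$$

The proof is in Appendix B. Violators receive direct effects from a random subset of the instruments, with a sign that depends on how readily they take treatment. The resulting change in the data is then cancelled exactly by adjusting the propensities of valid units.

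By (2), a convex problem in $J$ variables gives the distance from $\beta$ to each sharp endpoint, within a factor $c$. In the symmetric case it has a closed form.

**Corollary 1 (Square-root law).** *Suppose the data are $\eta$-regular, all $p_j=1/2$, all $q_j=q$, and the weights are equal. Under $\mathcal M(\theta)$, each sharp endpoint for the LATE lies at a distance between $c\,\omega(\theta)$ and $\omega(\theta)$ from $\beta$, where*
$$\omega(\theta)=\min\Big\{2,\ \frac{\theta}{q},\ \frac{2\sqrt\theta}{q\sqrt J}\Big\}.$$
*If the average ITT effect $\bar\delta$ is positive, then $\theta^\star\ge\max\{\bar\delta,J\bar\delta^2/4\}$. If also $\beta\le2c$, then $\theta^\star\le c^{-2}\max\{\bar\delta,J\bar\delta^2/4\}$.*

Until it saturates, $\omega$ is linear for $\theta\le4/J$ and proportional to $\sqrt\theta$ afterwards.

### 4.3 Statistical inference

Suppose the $p_j$ are known and the weights are fixed in advance. From $n$ independent observations, compute $\widehat\Delta=n^{-1}\sum_i(Y_i-\frac12)X_i$. This is unbiased for $\Delta$ and has variance at most $1/(4n)$. Cantelli's inequality and (4) give
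$$P\left\{\theta^\star\ge\Big(\widehat\Delta-\sqrt{\tfrac{1-\alpha}{4n\alpha}}\Big)_+^2\right\}\ge1-\alpha$$
for all $n$ and $J$. No cell probabilities need to be estimated.

## 5 Sensitivity Analysis in Standard Scenarios

### 5.1 A probit first stage

Let all $p_j=1/2$ and take equal weights, so that $X=J^{-1/2}\sum_j(2Z_j-1)$. For $\rho\in(0,1)$ and $m\in(1/2,1)$, the *probit design* is
$$e(z)=\Phi\Big(\sqrt{\tfrac{\rho}{1-\rho}}\,X(z)\Big),\qquad P(Y=A\mid A,Z)=m.$$
Here $\rho$ is the first-stage $R^2$ on the latent scale, and $\beta=2m-1$. The data are regular with $\eta=2(1-m)$. By the central limit theorem, $Q\to\sqrt{\rho/(2\pi)}$ and $\sqrt J\,\delta_j\to\beta\sqrt{2\rho/\pi}$.

**Theorem 3 (Sensitivity curve in the probit design).** *Let $L_J(\theta)$ be the sharp lower bound on the LATE under $\mathcal M(\theta)$. For $0<\theta\le m\rho$,*
$$F_m^-(\theta)\le\liminf_{J\to\infty}\{\beta-L_J(\theta)\}\le\limsup_{J\to\infty}\{\beta-L_J(\theta)\}\le F_m^+(\theta),$$
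*where*
$$F_m^-(\theta)=2\theta+2\sqrt{\theta(m-\theta)(\rho^{-1}-1)},\qquad F_m^+(\theta)=2m\theta+2\sqrt{\theta(1-\theta)(\rho^{-1}-m^2)}.$$
*For each $\theta\in(0,\rho)$, both functions converge as $m\uparrow1$ to $2\theta+2\sqrt{\theta(1-\theta)(\rho^{-1}-1)}$.*

The proof is in Appendix C. The function $F_m^+$ is the limiting bound of Theorem 1(ii) with $\operatorname{Var}(A+Y)$ replaced by $2/\pi$. With this replacement, that bound is attained for every $\theta<\rho$ in the iterated limit.

**Corollary 2 (Exact constants).**

*(i) Let all $p_j=1/2$, take equal weights, and fix $\theta\in(0,1)$. The supremum of $Q\,|\mathrm{LATE}-\beta|$ over $\mathcal M(\theta)$ tends to $\sqrt{2\theta/\pi}$ as $J\to\infty$. The limit is unchanged if only populations generating regular data are allowed.*

*(ii) In the probit design, both $\liminf_J\theta^\star$ and $\limsup_J\theta^\star$ tend to $(1-\sqrt{1-\rho})/2$ as $m\uparrow1$.*

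Thus, with a strong overall first stage and little outcome noise, the sign can survive when each instrument is invalid for nearly half the population. Any one of those instruments has a robustness value tending to zero.

### 5.2 Monotonicity violations

Now retain exogeneity and exclusion, and relax monotonicity. For each $j$, allow at most a proportion $\theta$ of units to have $D_jA(z)=-1$ at some $z$. Let $\theta^\star_{\mathrm{ND}}$ be the corresponding robustness value for the same estimand.

**Proposition 2 (No comparable gain against defiers).** *Suppose the data are $\eta$-regular and the weighted average ITT effect $\delta_w=\sum_jw_j\delta_j/\sum_jw_j$ satisfies $0<\delta_w\le\eta\kappa/2$. Then*
$$\delta_w\le\theta^\star_{\mathrm{ND}}\le\delta_w/\kappa.$$

The proof is in Appendix D. In the probit design, $\kappa$ has a positive limit, so $\theta^\star_{\mathrm{ND}}$ has order $J^{-1/2}$. By (4), the robustness value for exclusion stays bounded away from zero.

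## 6 Numerical Results

Both $F_m^+$ and $F_m^-$ increase strictly on $[0,m\rho]$, and $F_m^-(m\rho)=2m>\beta$. Every limit point of $\theta^\star$ therefore lies between the solutions of $F_m^+(\theta)=\beta$ and $F_m^-(\theta)=\beta$. Table 1 reports these solutions, rounded.

**Table 1. Robustness values for exclusion in the probit design, for large $J$.**

| $\rho$ | $\beta$ | One instrument | All instruments |
|---|---|---|---|
| 0.1 | 0.5 | $0.126/\sqrt J$ | 0.64% to 0.87% |
| 0.3 | 0.5 | $0.219/\sqrt J$ | 2.03% to 2.90% |
| 0.3 | 0.9 | $0.393/\sqrt J$ | 6.61% to 7.03% |
| 0.6 | 0.9 | $0.556/\sqrt J$ | 14.7% to 16.0% |

## 7 Conclusion

With independent, exogenous and monotone binary instruments, separate exclusion proportions confine the biases to a box and an ellipsoid. For regular data, this description is complete up to a factor determined by noise and overlap. Combining instruments can raise the robustness value from the order of an ITT effect to the order of the explained variance. In the symmetric setting with a small effect, it cannot raise it further.

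The constant in Theorem 2 has not been optimized, and Theorem 3 leaves a gap at fixed $m<1$. The gain also depends on counting a unit as a violator whenever an instrument matters at *some* setting of the others. Suppose only violations at the realized setting were counted. In any valid population, replacing $Y(z,a)$ by $Y(z,A(z))$ would preserve the data and remove the effect, with violation probabilities at most $q_j$.

## Appendix A. Proofs of the Outer Bounds

**Proof of Theorem 1.** Fix a stratum and write $Y^o(z)=Y(z,A(z))$. By monotonicity,
$$D_jY^o(z)-\tau(z)D_jA(z)=\begin{cases}D_jY(z,a)&\text{if }A(z^{j0})=A(z^{j1})=a,\\ D_jY(z,0)&\text{if }D_jA(z)=1,\ z_j=1,\\ D_jY(z,1)&\text{if }D_jA(z)=1,\ z_j=0.\end{cases}$$
Let $y_j$, $a_j$ and $n_j$ be the averages over $Z$ of $D_jY^o$, $D_jA$ and $\tau D_jA$. The display shows that $|y_j-n_j|\le\mathbf 1\{j\in S\}$. Monotonicity also gives $|n_j|\le a_j$. Averaging over strata,
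$$b_j=\mathbb E\big[\mathbf 1\{j\in S\}(y_j-n_j)\big].\tag{5}$$
In particular, $|b_j|\le\theta_j$.

The variables $\sqrt{v_j}\,\xi_j$ are centered and orthonormal, and a binary function has variance at most $1/4$. By (1) and Bessel's inequality, $\sum_jv_jy_j^2\le1/4$ and $\sum_jv_ja_j^2\le1/4$. The triangle inequality then gives
$$\sum_jv_j(y_j-n_j)^2\le1$$
in every stratum. By (5) and Cauchy–Schwarz, $b_j^2\le\theta_j\,\mathbb E(y_j-n_j)^2$. Multiplying by $v_j/\theta_j$ and summing proves the ellipsoid inequality. Applying Cauchy–Schwarz to (2) proves (3).

For (ii), let $X_S=\sum_{j\in S}w_j\xi_j$. Since $\pm(y_j-n_j)\le a_j\pm y_j$, equations (1), (2) and (5) give
$$\pm Q(\beta-\mathrm{LATE})\le\mathbb E[(A\pm Y)X_S].\tag{6}$$
Because $S$ is independent of $Z$, the variable $X_S$ has mean zero and $\operatorname{Var}(X_S)=\operatorname{Cov}(X_S,X)=t$. Thus $X_S-tX$ is uncorrelated with $X$ and has variance $t(1-t)$. The right side of (6) equals
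$$t\,\Gamma_\pm+\operatorname{Cov}(A\pm Y-\Gamma_\pm X,\ X_S-tX),$$
and Cauchy–Schwarz completes the proof. ∎

**Proof of Proposition 1.** Define $\xi_j=(Z_j-p_j)/\{p_j(1-p_j)\}$ with $p_j=p_j(Z_{-j})$. Then (1) still holds, $\mathbb E\xi_j^2=1/v_j$, and $\mathbb E[\xi_j\mid Z_{-j}]=0$. If $l\ne j$ is not adjacent to $j$, then $\xi_l$ is a function of $Z_{-j}$, so $\mathbb E\xi_j\xi_l=0$. Apply the proof of Theorem 1(i) within each color class and add the $\chi$ inequalities. ∎

## Appendix B. Proof of the Matching Construction

**Proof of Theorem 2.** By (R2), $P_0$ also has treatment probability $e$, so $e$ is nondecreasing. The ITT effects under $P_{\mathrm{coin}}$ vanish, and those under $P_0$ are at most $q_j$ in absolute value. Hence $|\delta_j|\le q_j$. Since also $|N_j|\le q_j$, Theorem 1 gives $\mathcal B(\Theta)\subseteq\mathcal K(\Theta)$.

For the other inclusion, fix $b\in\mathcal K(\Theta)$.

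*Step 1: the direct effects.* Put $\gamma=\sqrt{\kappa/8}<1/4$ and $s_j=\gamma b_j/\theta_j$, so that $|s_j|\le1/4$. Let the random set $T$ contain each $j$ independently with probability $\theta_j$. With $\operatorname{clip}$ denoting truncation to $[-\frac12,\frac12]$, define
$$g_T(z)=\operatorname{clip}\Big(\sum_{j\in T}s_j(z_j-p_j)\Big),\qquad G(z)=\mathbb E\,g_T(z).$$
Then $|G|\le1/2$ and
$$|D_jG|\le\theta_j|s_j|=\gamma|b_j|\le q_j/2.$$

*Step 2: the adjusted propensities.* Let $k=e(1-e)$ and $e_\pm=e\pm kG$. These functions take values in $[0,1]$. To see that they are nondecreasing, move $(\operatorname{logit}u,g)$ linearly from the value of $(\operatorname{logit}e,G)$ at $z^{j0}$ to its value at $z^{j1}$. Along this path, the derivative of $u\pm u(1-u)g$ is
$$u(1-u)\Big[\{1\pm(1-2u)g\}\,D_j\operatorname{logit}e(z)\pm D_jG(z)\Big].$$
By (R1), the bracket is at least $q_j/2-q_j/2=0$.

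*Step 3: a population generating $P_{\mathrm{coin}}$.* Take three groups.

- A mass $1/2$ has $A(z)=\mathbf 1\{U\le e(z)\}$ and
$$Y(z,a)=\mathbf 1\big\{U'\le\tfrac12+(a-\tfrac12)(1-2U)g_T(z)\big\}.$$
Here $U$ and $U'$ are uniform, and $U,U',T$ are independent.
- A mass $1/4$ is helped and has propensity $e_-$.
- A mass $1/4$ is hurt and has propensity $e_+$.

All units are monotone. In the first group $S\subseteq T$, and in the others $S$ is empty. The population therefore lies in $\mathcal M(\Theta)$.

Its treatment probability is $e$. Since $\int_0^e(1-2u)\,du=k=-\int_e^1(1-2u)\,du$,
$$P(A=1,Y=1\mid z)=\frac{e+kG}{4}+\frac{e-kG}{4}=\frac e2,$$
$$P(A=0,Y=1\mid z)=\frac{1-e+kG}{4}+\frac{1-e-kG}{4}=\frac{1-e}2.$$
So it generates $P_{\mathrm{coin}}$ at every $z$.

*Step 4: its bias.* In the first group, $\mathbb E[\tau(z)\mid U]=(1-2U)G(z)$, and $D_jA(z)=1$ exactly when $e(z^{j0})<U\le e(z^{j1})$. The ITT effects of the population are zero, so its bias is
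$$\tilde b_j=-\tfrac12\mathbb E[G\,D_jk]-\tfrac14\mathbb E[D_je_--D_je_+]=\tfrac12\mathbb E[D_j(kG)-G\,D_jk].$$
Let $z^{\oplus j}$ be $z$ with coordinate $j$ flipped. Checking the cases $z_j=0$ and $z_j=1$ gives
$$\tilde b_j=\tfrac12\mathbb E\big[k(Z^{\oplus j})\,D_jG(Z)\big].$$
If $b_j=0$, then $\tilde b_j=0$. Otherwise, let $W_j=\sum_{l\in T\setminus\{j\}}s_l(Z_l-p_l)$. When $|W_j|\le1/4$, no truncation occurs at either value of $Z_j$. Since truncation is nondecreasing,
$$\operatorname{sign}(b_j)\,D_jG(Z)\ge\gamma|b_j|\,P(|W_j|\le\tfrac14\mid Z).$$
Moreover,
$$\mathbb EW_j^2\le\sum_l\theta_ls_l^2v_l=\gamma^2\sum_lv_lb_l^2/\theta_l\le\gamma^2,$$
so $P(|W_j|>1/4)\le16\gamma^2=2\kappa$. Finally, $k(Z^{\oplus j})\ge e(Z^{j0})\{1-e(Z^{j1})\}$. This last variable lies in $[0,1/4]$ and has mean at least $\kappa$. Therefore
$$\operatorname{sign}(b_j)\,\tilde b_j\ge\frac{\gamma|b_j|}{2}\Big(\kappa-\frac{2\kappa}{4}\Big)\ge\frac{\kappa^{3/2}}{12}|b_j|.$$

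*Step 5: conclusion.* Mix this population, with weight $\eta$, with the valid population generating $P_0$. The mixture is compatible and has bias $\eta\tilde b$, so $\eta\tilde b\in\mathcal B(\Theta)$.

Given $u\in\mathbb R^J$, choose $b$ to maximize $u\cdot b$ over $\mathcal K(\Theta)$. That set is invariant under sign changes, so $u_jb_j\ge0$ for every $j$. Step 4 gives $u\cdot\eta\tilde b\ge c\,u\cdot b$. The support function of the compact convex set $\mathcal B(\Theta)$ thus dominates that of $c\,\mathcal K(\Theta)$, which proves the inclusion. ∎

**Proof of Corollary 1.** Here $\beta-\mathrm{LATE}=(Jq)^{-1}\sum_jb_j$. By symmetry and convexity, the maximum of $J^{-1}\sum_jb_j$ over $\mathcal K$ is attained at a constant vector. It equals $\min\{2q,\theta,2\sqrt{\theta/J}\}=q\,\omega(\theta)$. Theorem 2 now gives the statement about endpoints.

Since $\beta=\bar\delta/q$, loss of the sign requires $q\,\omega(\theta)\ge\bar\delta$, which gives the lower bound on $\theta^\star$. The sign is lost whenever $cq\,\omega(\theta)\ge\bar\delta$. If $\beta\le2c$, this holds for all $\theta\ge\max\{\bar\delta/c,\,J\bar\delta^2/(4c^2)\}$. The upper bound follows, and it is trivial if this threshold exceeds one. ∎

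## Appendix C. Proofs for the Probit Design

Let $V$ be standard normal, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. I use the mean central limit theorem (Chen, Goldstein and Shao, 2011, Theorem 3.1) in the following form. Suppose $W$ is a sum of independent centered variables, each bounded in absolute value by $d$, and $\operatorname{Var}W=\sigma^2$. Then, for an absolute constant $C_0$,
$$|\mathbb Ef(W)-\mathbb Ef(\sigma V)|\le C_0d\quad\text{for every 1-Lipschitz }f.\tag{7}$$

Substituting $\theta=(1-\cos\varphi)/2$ shows that $F_m^+$ increases strictly up to $\theta=(1+m\sqrt\rho)/2\ge m\rho$. Since $F_m^-(\theta)=mF_1^+(\theta/m)$, the function $F_m^-$ also increases strictly on $[0,m\rho]$.

### C.1 The upper inequality in Theorem 3

For each $J$, take a population attaining $L_J(\theta)$. Put $x_J=\mathbb E[(A+Y)X_S]$ and $t_J=\mathbb E|S|/J\le\theta$. Pass to any subsequence along which $x_J\to x$ and $t_J\to t$. Also,
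$$\operatorname{Cov}(A+Y,X)=2mQ\to\Gamma:=m\sqrt{2\rho/\pi}.$$

For real $\lambda,\lambda'$, let $W=\lambda X_S+\lambda'(X-X_S)$. Since $\mathbb EW=0$ and $|A+Y-1|\le1$, we have $\mathbb E[(A+Y)W]\le\mathbb E|W|$. Apply (7) conditionally on $S$, use Jensen's inequality, and take limits. This gives
$$\lambda x+\lambda'(\Gamma-x)\le\sqrt{2/\pi}\,\sqrt{\lambda^2t+\lambda'^2(1-t)}.$$
If $t=0$, the choice $(\lambda,\lambda')=(1,0)$ gives $x\le0$. If $t>0$, the choice $\lambda=x/t$, $\lambda'=(\Gamma-x)/(1-t)$ gives
$$\frac2\pi\ge\frac{x^2}t+\frac{(\Gamma-x)^2}{1-t}=\Gamma^2+\frac{(x-t\Gamma)^2}{t(1-t)}.$$
In both cases $x/\sqrt{\rho/(2\pi)}\le F_m^+(t)\le F_m^+(\theta)$. The claim follows from (6). ∎

### C.2 The lower inequality in Theorem 3

The violators constructed here respond to their invalid instruments mostly in occasional large steps, and treatment hurts them at those steps. Valid units then restore the observed distribution exactly.

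*The violators.* Set $r=\theta/m\le\rho$ and
$$\lambda=\sqrt\rho+\sqrt{\frac{(1-\rho)(1-r)}r},\qquad \lambda'=\sqrt\rho-\sqrt{\frac{(1-\rho)r}{1-r}}\ge0.$$
Let $T$ contain each $j$ independently with probability $r$. Put $g_j=\lambda$ for $j\in T$ and $g_j=\lambda'$ otherwise. Then $g_j$ has mean $\sqrt\rho$ and variance $1-\rho$.

Fix an integer $M\ge2m/(1-m)$ and a number $\zeta\in(0,1]$, and write $h=2/\sqrt J$. Let $O$ be uniform on $\{0,\dots,M-1\}$, with $O,T,V$ independent. Define
$$\ell(z)=\Big(O+\sum_{j\in T}z_j\Big)\bmod M,\qquad I(z)=\frac1{\sqrt J}\sum_jg_j(2z_j-1)+\zeta X(z)^3+\zeta V.$$
A violator has
$$A(z)=\mathbf 1\{I(z)-\lambda h\,\ell(z)>0\},\qquad Y(z,a)=\begin{cases}1-a&\text{if }\ell(z)\in\{0,M-1\},\\a&\text{otherwise.}\end{cases}$$
Then $S\subseteq T$. Raising $z_j$ increases the cubic term. It changes the rest of $I-\lambda h\ell$ by $\lambda'h$ if $j\notin T$. If $j\in T$, the change is $\lambda hM$ when $\ell(z^{j0})=M-1$ and zero otherwise. So $A$ is monotone.

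For fixed $z$, the variable $\ell(z)$ is uniform and independent of $(T,V)$. Hence
$$P(A(z)=1\mid\ell(z)=i)=e_i(z):=P(I(z)>\lambda hi).$$

**Lemma 1 (Domination).** *For each $\varepsilon\in(0,1)$ there is $\zeta_0>0$ with the following property. For every $\zeta\in(0,\zeta_0]$, every $M$ and all sufficiently large $J$, the functions*
$$e_i'=\{e-(1-\varepsilon)e_i\}/\varepsilon,\qquad i=0,\dots,M-1,$$
*are nondecreasing and take values in $[0,1]$.*

*Proof.* Write $s=\sqrt{\rho/(1-\rho)}$, $\psi(x)=\sqrt\rho\,x+\zeta x^3$ and $\sigma^2=1-\rho+\zeta^2$. The constants $C,C'>0$, and those implicit in $O(\cdot)$, may depend on $\rho,r,\zeta,M$ but not on $J$ or $z$.

Fix $z$ with $z_j=0$, and put $x=X(z)$. Let $W_j=J^{-1/2}\sum_{l\ne j}(g_l-\sqrt\rho)(2z_l-1)$, which is independent of $g_j$ and has variance $(1-\rho)(1-1/J)$. By (7),
$$\mathbb E\,\phi_\zeta(y+W_j)=\phi_\sigma(y)+O(h)\quad\text{uniformly in }y.\tag{8}$$
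Integrating over $V$ gives
$$D_je_i(z)=\mathbb E\int_0^{g_jh+\zeta\{(x+h)^3-x^3\}}\phi_\zeta\big(\psi(x)+W_j+u+O(h)\big)\,du.\tag{9}$$

Uniformly on any bounded range of $x$, equations (8) and (9) give $D_je_i/h=\psi'(x)\phi_\sigma(\psi(x))+o(1)$. Likewise $D_je/h=s\phi(sx)+o(1)$. Using $s\sigma\ge\sqrt\rho$ and $\psi(x)^2\ge\rho x^2+2\sqrt\rho\,\zeta x^4$,
$$\log\frac{\psi'(x)\phi_\sigma(\psi(x))}{s\phi(sx)}\le\frac{3\zeta x^2}{\sqrt\rho}+\frac{s^2\zeta^2x^2}{2\sigma^2}-\frac{\sqrt\rho\,\zeta x^4}{\sigma^2}\le C_\rho\zeta$$
for all $x$. Here $C_\rho$ depends only on $\rho$, because $\zeta\le1$ and $1-\rho\le\sigma^2\le2$. Choose $\zeta_0\le1$ with $(1-\varepsilon)\exp(C_\rho\zeta_0)<1$. Then $(1-\varepsilon)D_je_i\le D_je$ on any fixed bounded range of $x$, for large $J$.

For large $|x|$, the interval in (9) has length at most $Ch(1+x^2)$. On it, $|\psi(x)+u+O(h)|\ge\zeta|x|^3/2$. Hoeffding's inequality bounds $P(|W_j|>\zeta|x|^3/4)$ by $2\exp(-C'x^6)$. After adjusting the constants,
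$$D_je_i\le Ch(1+x^2)\exp(-C'x^6).$$
Since $h\le2$, we also have $D_je\ge hs\,\phi(s(|x|+2))$. So $D_je_i\le D_je$ outside a bounded range that does not depend on $J$. Thus $e_i'$ is nondecreasing for large $J$.

At the two extreme points of the cube, $X=\pm\sqrt J$. The same tail estimate bounds both $e_i(0,\dots,0)$ and $1-e_i(1,\dots,1)$ by $C\exp(-C'J^3)$. For large $J$ this is less than $\Phi(-s\sqrt J)$. Hence $e_i'(0,\dots,0)\ge0$ and $e_i'(1,\dots,1)\le1$. ∎

*The population.* Fix $\varepsilon$ and $\zeta\le\zeta_0$, let $J$ be large, and take:

- a mass $m(1-\varepsilon)$ of violators;
- for each $i$, a mass $m\varepsilon/M$ with propensity $e_i'$, hurt if $i\in\{0,M-1\}$ and helped otherwise;
- a mass $2m/M$ of helped units and a mass $1-m-2m/M$ of hurt units, both with propensity $e$.

This population is monotone and has $P(j\in S)\le mr=\theta$. Recall that $(1-\varepsilon)e_i+\varepsilon e_i'=e$. The first two parts therefore generate the same cell probabilities as a helped mass $m(1-2/M)$ and a hurt mass $2m/M$, both with propensity $e$. Adding the third part gives exactly the probit design.

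*Its bias.* Only violators contribute to (2). Use a superscript $\mathrm v$ for quantities computed among them. Since $\operatorname{Cov}(e_i(Z),X)\le1/2$,
$$\sum_jw_j\delta_j^{\mathrm v}=Q^{\mathrm v}-\frac2M\sum_{i\in\{0,M-1\}}\operatorname{Cov}(e_i(Z),X)\ge Q^{\mathrm v}-\frac2M.$$
Let $E_j$ be the event that $j\in T$, $\ell(Z^{j0})=M-1$ and $D_jA(Z)=1$. On this event $\ell(Z)\in\{0,M-1\}$, so $\tau(Z)=-1$. Therefore
$$\sum_jw_jN_j^{\mathrm v}\le Q^{\mathrm v}-2\sum_jw_jP^{\mathrm v}(E_j).$$
Given $Z$, the first two conditions defining $E_j$ have probability $r/M$. Under them, raising $z_j$ increases $I-\lambda h\ell$ by at least $\lambda hM$. Integrating over $V$ and applying (8),
$$P^{\mathrm v}(E_j\mid Z)\ge r\lambda h\,\big\{\phi_\sigma\big(\psi(X(Z^{j0}))\big)+O(h)\big\}.$$
Here $w_j=h/4$, so $\sum_jw_jh=1$. By the central limit theorem,
$$\liminf_JQ\{\beta-L_J(\theta)\}\ge m(1-\varepsilon)\big\{2r\lambda\,\mathbb E\phi_\sigma(\psi(V))-2/M\big\}.$$
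Let $M\to\infty$, then $\zeta\to0$, then $\varepsilon\to0$. The expectation tends to $\mathbb E\,\phi_{\sqrt{1-\rho}}(\sqrt\rho\,V)=1/\sqrt{2\pi}$. Dividing by the limit of $Q$ gives
$$\liminf_J\{\beta-L_J(\theta)\}\ge2mr\lambda/\sqrt\rho=F_m^-(\theta).\qquad∎$$

### C.3 Proof of Corollary 2

For (i), both $A+Y-1$ and $A-Y$ lie in $[-1,1]$. By (6), (7) and Jensen's inequality,
$$Q\,|\mathrm{LATE}-\beta|\le\mathbb E|X_S|\le\sqrt{2\theta/\pi}+C_0/\sqrt J.$$
Conversely, take $m\in(\max\{\theta,1/2\},1)$ and $\rho=\theta/m$. Then $F_m^-(\theta)=2m$, so Theorem 3 gives $\liminf_JQ\{\beta-L_J(\theta)\}\ge\sqrt{2m\theta/\pi}$. Let $m\uparrow1$.

For (ii), the common limit of $F_m^\pm$ is strictly increasing on $[0,\rho]$ and equals one at $\theta_0=(1-\sqrt{1-\rho})/2<\rho$. Also $\beta\to1$ as $m\uparrow1$. Fix $\theta\in(0,\rho)$ with $\theta\ne\theta_0$. For $m$ close to one and all large $J$, Theorem 3 shows that $L_J(\theta)$ is positive if $\theta<\theta_0$ and negative if $\theta>\theta_0$. Since $L_J$ is nonincreasing, the claim follows. ∎

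## Appendix D. Proof for Monotonicity Violations

**Proof of Proposition 2.** Under exclusion, $\tau$ does not depend on $z$ and $\delta_j=\mathbb E[\tau D_jA(Z)]$. Thus
$$N_j=\delta_j+\mathbb E\big[\tau\,\mathbf 1\{D_jA(Z)=-1\}\big]\ge\delta_j-\theta.$$
The denominator of the LATE is at least $Q>0$. This proves $\theta^\star_{\mathrm{ND}}\ge\delta_w$.

For the upper bound, set $\theta=\delta_w/\kappa\le\eta/2$. Represent the coin component in (R2) by helped and hurt groups of mass $\eta/2$ each, both with propensity $e$. For a mass $\theta$ of the hurt units, replace the treatment response by
$$A(z)=\mathbf 1\{U_{\operatorname{par}(z)}\le e(z)\},$$
where $\operatorname{par}(z)$ is the parity of $\sum_jz_j$ and $U_0,U_1$ are independent uniforms. The observed distribution is unchanged.

The points $z^{j0}$ and $z^{j1}$ have opposite parities. Among the modified units, therefore,
$$P(D_jA(Z)=-1)=\mathbb E\big[e(Z^{j0})\{1-e(Z^{j1})\}\big]\ge\kappa.$$
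Hence $N_j\le\delta_j-\theta\kappa$ for every $j$, and $\sum_jw_jN_j\le0$. ∎
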